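# Coherent Multipliers and the Equivalence of B-Stationarity and Strong Stationarity for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima gave a sign condition on the linear dependences among the active gradients of a mathematical program with equilibrium constraints (MPEC). Together with Abadie-type assumptions, it makes B-stationarity equivalent to strong stationarity. They asked for a condition that is also necessary. Call a dependence *coherent* if its two coefficients do not have opposite signs at any degenerate pair whose linearized inequalities can both be strict. Under the MPEC Guignard constraint qualification, the equivalence holds if every dependence is coherent. Our main result goes in the reverse direction and needs no constraint qualification: if the equivalence holds for every objective, then every dependence is a sum of coherent ones.

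We apply this to programs whose upper-level constraints involve only upper-level variables. The lower level is either a strongly regular complementarity problem, or a Karush-Kuhn-Tucker system satisfying a strong second-order condition at a multiplier of maximal support. For these programs, the equivalence holds for every objective if and only if the MPEC Guignard qualification and one rank condition hold.

**Keywords.** Mathematical programs with equilibrium constraints, strong stationarity, Guignard constraint qualification.

**AMS Subject Classification.** 90C30, 90C33

## 1 Introduction

This paper concerns the mathematical program with equilibrium constraints

$$\begin{array}{ll}\text{minimize}&\theta(z)\\ \text{subject to}& g(z)\le 0,\quad h(z)=0\\ \text{and}&0\le G(z)\perp H(z)\ge 0,\end{array}\tag{1}$$

where all functions are continuously differentiable on $\Re^N$, and $G$ and $H$ have $M$ components. Fix a feasible point $z^*$ and let $\mathcal T$ be the Bouligand tangent cone of the feasible region there. For a cone $C$, write $C^*=\{v: v^Td\ge0\ \ \forall d\in C\}$.

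The point $z^*$ is *B-stationary* if $\nabla\theta(z^*)\in\mathcal T^*$. Every local minimizer has this property, but the nonconvexity of $\mathcal T$ makes it hard to verify. The point is *strongly stationary* if it is a Karush-Kuhn-Tucker (KKT) point of the relaxed nonlinear program described in Section 2. This can be tested by one linear program, but it may fail at a minimizer [14, 18].

Pang and Fukushima [15, Theorems 2 and 3] proved that the two notions agree under Abadie conditions on the pieces of (1) and on the relaxed program, combined with a sign condition (A3). They proposed the problem of finding a necessary and sufficient condition.

Flegel and Kanzow [6] treated the subject through the Guignard constraint qualification. Further sufficient conditions include the partial linear independence condition in Ye [20] and the subspace condition of Gfrerer and Outrata [10]. Henrion, Outrata and Surowiec [13] studied strong stationarity through the lower-level solution map. Closest to [15] is the work of Benko and Gfrerer [3, 4], who compare the multipliers of two or more pieces under the weak Guignard-type assumption of [7]. B-stationarity can also be characterized by using a multiplier for each critical direction [9] or for each piece [19]. To our knowledge, this literature does not determine what the agreement of the two notions forces on the gradients, even for a strongly regular lower level.

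We first show that only the "diagonal" part of (A3) is needed for sufficiency. We then prove the main result: whenever the two notions agree for every objective, the dependences satisfying this diagonal condition span all dependences. The two statements give an exact criterion when those dependences form a convex set. This covers every point satisfying (A3), and also two standard classes of lower-level problems with constraints on the upper-level variables alone. For these classes, the criterion is the assumption of [7] together with a rank test.

For arbitrary MPECs a gap remains between our two conditions. We show at the end that no polynomial-time test can close it unless P = NP.

## 2 Linearized Pieces and Null Multipliers

We use the index sets of [15]:

$$\begin{aligned}\alpha&=\{j:G_j(z^*)=0<H_j(z^*)\},&\beta&=\{j:G_j(z^*)=0=H_j(z^*)\},\\ \gamma&=\{j:G_j(z^*)>0=H_j(z^*)\},&\mathcal I&=\{k:g_k(z^*)=0\}.\end{aligned}$$

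Derivatives are evaluated at $z^*$ unless an argument is shown. The relaxed program replaces the complementarity constraints by $G\ge0$, $H\ge0$, $G_\alpha=0$, $H_\gamma=0$. Its linearization cone $\mathcal L$ is the solution set of

$$\begin{array}{ll}\nabla g_k^Tdz\le0\quad(k\in\mathcal I),&\nabla h_k^Tdz=0\quad(\text{all }k),\\ \nabla G_j^Tdz=0\quad(j\in\alpha),&\nabla H_j^Tdz=0\quad(j\in\gamma),\\ \nabla G_j^Tdz\ge0\quad(j\in\beta),&\nabla H_j^Tdz\ge0\quad(j\in\beta).\end{array}\tag{2}$$

Let

$$\mathcal L_c=\{dz\in\mathcal L:(\nabla G_j^Tdz)(\nabla H_j^Tdz)=0\ \ \forall j\in\beta\}.$$

This cone is a union of $2^{|\beta|}$ polyhedral pieces, and $\mathcal T\subseteq\mathcal L_c\subseteq\mathcal L$. Strong stationarity means $\nabla\theta\in\mathcal L^*$. It therefore agrees with B-stationarity for every objective exactly when

$$\mathcal T^*=\mathcal L^*.\tag{3}$$

Equality (3) is the conjunction of

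$$\mathcal L_c^*=\mathcal L^*\tag{4}$$

and the MPEC Guignard constraint qualification [7]:

**(A0)** $\mathcal T^*=\mathcal L_c^*$.

Condition (A0) is automatic for affine constraints. The Abadie assumption (A1) of [15] gives $\mathcal T=\mathcal L_c$ and identifies $\mathcal L$ with the tangent cone of the relaxed program. Under (A1), therefore, (A0) holds and (3) is the equality studied in [15].

A *null multiplier* is a vector $u=(\lambda,\mu,\eta,\delta)$, with no sign restrictions, such that

$$\sum_{j\in\alpha\cup\beta}\lambda_j\nabla G_j+\sum_{j\in\beta\cup\gamma}\mu_j\nabla H_j-\sum_{k\in\mathcal I}\eta_k\nabla g_k-\sum_k\delta_k\nabla h_k=0.\tag{5}$$

These vectors form a linear space $\mathcal N$.

An inequality in (2) is *nonsingular* if it is strict at some point of $\mathcal L$, and *singular* otherwise. By Farkas' lemma, it is singular if and only if its coefficient is positive in some null multiplier with $\lambda_\beta,\mu_\beta,\eta\ge0$. Let $\beta_{\rm G}$ and $\beta_{\rm H}$ index the nonsingular $G$- and $H$-inequalities, and put $\beta_{\rm GH}=\beta_{\rm G}\cap\beta_{\rm H}$.

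The gradient hypotheses of [15] require a selection of one of $\lambda_j,\mu_j$ for each $j\in\beta_{\rm GH}$, with the following respective properties.

**(A2)** The selected components vanish in every null multiplier.

**(A3)** In every null multiplier, each selected component has a nonnegative product with each unselected component of $(\lambda_{\beta_{\rm G}},\mu_{\beta_{\rm H}})$.

We study three questions.

(I) How much of (A3) is needed for (3)?

(II) What does (3) imply about the null multipliers?

(III) For which programs do the two answers coincide?

The arguments of [15] and [3] generate $\mathcal L$ from two pieces. The next example shows that (3) can hold when no piece may be omitted.

**Example 1.** Let $M\ge2$, $z=(z_0,\dots,z_M)$ and $z^*=0$. Take $G_j=z_j$ and $H_j=z_0-z_j$, with $g$ and $h$ absent. Then $\mathcal L$ is the cone over the unit $M$-cube, and the pieces are the rays through its vertices. So (3) holds, and all $2^M$ pieces are needed to generate $\mathcal L$.

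The null multipliers are given by $\lambda=\mu$ and $\sum_j\mu_j=0$. The choice $\lambda=\mu=(1,-1,0,\dots,0)$ violates (A3) for every selection. However, $\lambda_j\mu_j\ge0$ always holds.

## 3 Main Results

Call a null multiplier *coherent* if

$$\lambda_j\mu_j\ge0\qquad\forall j\in\beta_{\rm GH}.$$

This is the sign pattern of C-stationarity [18], imposed on $\beta_{\rm GH}$ only and with $\eta$ unrestricted. Our replacement for (A3) is:

**(A4)** Every null multiplier is coherent.

Condition (A4) keeps only those products in (A3) whose factors belong to the same pair, and it involves no selection. By Example 1 it is strictly weaker than (A3).

We pass to the slack variables of (2), as in a Gale transform [11]. Let $E$ index the nonsingular inequalities, each written as $\ell_e(dz)\ge0$. For $u\in\mathcal N$, let $u_e$ be the corresponding component, and let $b_e\in\mathcal N$ be the vector with $b_e^Tu=u_e$ for all $u\in\mathcal N$.

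Partition $E$ into *groups*. The two inequalities belonging to an index in $\beta_{\rm GH}$ form a pair, and every other element is a singleton. For $s\in\Re^E$ and a group $\Gamma$, define

$$Bs=\sum_{e\in E}s_eb_e,\qquad B_\Gamma s=\sum_{e\in\Gamma}s_eb_e,\qquad K=\{s\ge0:Bs=0\}.\tag{6}$$

Call $s$ *complementary* if it has at most one nonzero entry in each group. An *extreme vector* of a cone is a nonzero vector on an extreme ray.

Extend $s$ by zeros to the remaining constraints of (2). The result is the list of constraint values at some $dz$ exactly when it is orthogonal to $\mathcal N$, that is, when $Bs=0$. Hence $K=\ell(\mathcal L)$, and $K$ contains a strictly positive vector. A vector $dz\in\mathcal L$ lies in $\mathcal L_c$ exactly when $\ell(dz)$ is complementary.

The first lemma is the usual observation on convex hulls of unions of faces; compare [2].

**Lemma 1** *Equality (4) holds if and only if every extreme vector of $K$ is complementary.*

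**Proof.** The convex hull of $\mathcal L_c$ is a polyhedral cone, so (4) says that this hull is $\mathcal L$. Every $dz\in\mathcal L$ with $\ell(dz)=0$ lies in $\mathcal L_c$. Thus (4) holds if and only if the complementary vectors of $K$ generate $K$. A set generates a pointed polyhedral cone exactly when it contains a nonzero point of each extreme ray. Q.E.D.

The next two results concern any finite family of vectors $b_e$ in a Euclidean space, partitioned into singletons and pairs, with the notation (6). Say that $s\in K$ *captures* a vector $a$ if

$$a\in\operatorname{span}\{B_\Gamma s:\Gamma\text{ a group}\}.$$

This property is not linear in $s$. Nevertheless, it passes from the extreme vectors to the whole cone.

**Lemma 2** *If every extreme vector of $K$ captures $a$, then every nonzero vector of $K$ captures $a$.*

**Proof.** A vector $s$ captures $a$ if and only if there is $r\in\Re^E$ such that $Br=a$ and, for each group $\Gamma$, the subvector $r_\Gamma$ is a multiple of $s_\Gamma$.

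First consider a two-dimensional face of $K$. Let $v^1,v^2$ be its extreme vectors, with associated vectors $r^1,r^2$. The difference $r^1-r^2$ lies in $\ker B$, and its support is contained in that of $v^1+v^2$. It therefore lies in the span of the face, say $r^1-r^2=t_1v^1-t_2v^2$. Put

$$r=r^1-t_1v^1=r^2-t_2v^2.$$

Then $Br=a$, and each $r_\Gamma$ is a multiple of both $v^1_\Gamma$ and $v^2_\Gamma$. If $r_\Gamma\ne0$, these two nonnegative subvectors are nonzero and parallel, so each is a positive multiple of the other. Whether or not $r_\Gamma$ vanishes, it is thus a multiple of $s_\Gamma$ for every $s$ in the relative interior of the face. Hence all nonzero vectors in faces of dimension at most two capture $a$.

Now let $0\ne\bar s\in K$, and use induction on the number of pairs. If there are no pairs, the claim holds because the support of $\bar s$ contains that of an extreme vector.

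Otherwise take a pair $\{e,f\}$. Choose a nonzero $(\sigma,\tau)\ge0$ of which $(\bar s_e,\bar s_f)$ is a multiple, and let

$$K'=\{s\in K:\tau s_e=\sigma s_f\}.$$

Replace $b_e,b_f$ by the singleton $\sigma b_e+\tau b_f$. The cone (6) of the new family is naturally identified with $K'$, and this identification preserves every $B_\Gamma s$. Since $K'$ is a hyperplane section of $K$, each extreme vector of $K'$ lies in a face of $K$ of dimension at most two, and so captures $a$. By induction, $\bar s\in K'$ captures $a$. Q.E.D.

We combine this lemma with a fixed point argument. A different fixed point argument was used by Harder [12] to construct stationarity multipliers.

**Proposition 1** *Let $W=\operatorname{span}\{b_e:e\in E\}$. Suppose that $K$ contains a strictly positive vector and that all its extreme vectors are complementary. Then for each nonzero $a\in W$ there is $u\in W$ such that*

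$$a^Tu=1\qquad\text{and}\qquad(b_e^Tu)(b_f^Tu)\ge0\quad\text{for every pair }\{e,f\}.$$

**Proof.** We use induction on $\dim W$; the case $W=\{0\}$ is vacuous. Delete any zero vectors $b_e$, turning their remaining partners into singletons. This preserves the hypotheses and does not affect the conclusion.

*Case 1: for some extreme vector $v$ with support $S$, the space $W_0=\operatorname{span}\{b_e:e\in S\}$ does not contain $a$.*

Project $a$ and all $b_e$ orthogonally onto $W_1=W\cap W_0^\perp$. Then $\dim W_1<\dim W$, and the projection of $a$ is nonzero. The cone $K_1$ of the projected family contains $K$, so it contains a strictly positive vector.

Let $s$ be an extreme vector of $K_1$. The unit vectors indexed by $S$ belong to $K_1$. If the support of $s$ meets $S$, then $s$ is a multiple of one of them and is complementary.

Suppose instead that $s_S=0$. We have $Bs\in W_0$, and $Bv=0$ shows that $W_0=\operatorname{cone}\{b_e:e\in S\}$. So some $\tilde s\in K$ agrees with $s$ outside $S$. Write $\tilde s$ as a sum of extreme vectors of $K$, and set their entries in $S$ to zero. The resulting vectors are complementary, lie in $K_1$, and add up to $s$. Since $s$ is extreme, it is complementary.

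The induction hypothesis now gives the required $u\in W_1$.

*Case 2: $a\in\operatorname{span}\{b_e:v_e>0\}$ for every extreme vector $v$.*

Because the extreme vectors are complementary, they all capture $a$. By Lemma 2,

$$\text{every nonzero }s\in K\text{ captures }a.\tag{7}$$

Let $\bar b_e$ be the orthogonal projection of $b_e$ onto $\bar W=W\cap a^\perp$. These vectors span $\bar W$ and have a strictly positive linear dependence, so their conical hull is $\bar W$.

Up to scaling, the $\bar b_e$ have finitely many linear dependences of minimal support. Choose a strictly positive $c\in\Re^E$ orthogonal to none of them. For $q\in\bar W$, consider

$$\min\Big\{c^T\xi:\ \xi\ge0,\ \sum_e\xi_e\bar b_e=q\Big\}.$$

The solution set is a nonempty polytope. It has no edge, since the direction of an edge would be a minimal dependence orthogonal to $c$. So there is a unique solution $\xi(q)$, and the vectors $\bar b_e$ with $\xi_e(q)>0$ are linearly independent. The map $\xi$ is continuous, because it is linear on each of the finitely many closed cones generated by optimal bases.

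For each $S\subseteq E$ such that $\{\bar b_e:e\in S\}$ is linearly independent, choose $u^S\in W$ with

$$a^Tu^S=1,\qquad b_e^Tu^S=0\quad(e\in S).$$

Let $\Omega$ be the convex hull of these finitely many points. For $u\in\Omega$, write $u_e=b_e^Tu$. Define $\zeta(u)\ge0$ to be zero on singletons and, on each pair $\{e,f\}$, put

$$\zeta_e(u)=|u_f|\max\{0,-u_eu_f\},\qquad\zeta_f(u)=|u_e|\max\{0,-u_eu_f\}.$$

Then $\zeta_e(u)u_e+\zeta_f(u)u_f=0$. Set

$$\hat\xi(u)=\xi\Big(-\sum_e\zeta_e(u)\bar b_e\Big),\qquad\Psi(u)=\{u'\in\Omega:\hat\xi_e(u)\,u'_e=0\ \ \forall e\in E\}.$$

The map $\Psi$ has a closed graph and convex values. Its values are nonempty, since $u^S\in\Psi(u)$ when $S$ is the support of $\hat\xi(u)$. Kakutani's theorem gives a point $u\in\Psi(u)$.

Let $s=\zeta(u)+\hat\xi(u)\ge0$. By construction,

$$u^TB_\Gamma s=0\quad\text{for every group }\Gamma,\tag{8}$$

and $Bs$ is a multiple of $a$. Summing (8) and using $a^Tu=1$ gives $Bs=0$, so $s\in K$. If $s\ne0$, then (7) and (8) yield $a^Tu=0$, a contradiction. Hence $s=0$. In particular $\zeta(u)=0$, which means that $u_eu_f\ge0$ for every pair. Q.E.D.

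We can now answer questions (I) and (II).

**Theorem 1** *Let $z^*$ be any feasible point of (1).*

*(a) Condition (A4) implies (4). Thus (A0) and (A4) imply (3).*

*(b) If (4) holds, and in particular if (3) holds, then every null multiplier is a sum of coherent null multipliers.*

*(c) If the coherent null multipliers form a convex set, then (3) holds if and only if (A0) and (A4) hold.*

**Proof.** (a) Let $\{e,f\}$ be a pair. By (A4), $(b_e^Tu)(b_f^Tu)\ge0$ for all $u\in\mathcal N$. So one of the two vectors is a nonnegative multiple of the other, say $b_f=tb_e$. Let $r$ have entries $r_f=1$, $r_e=-t$ and zeros elsewhere. If $s\in K$ has $s_e,s_f>0$, then $s\pm\varepsilon r\in K$ for small $\varepsilon>0$, and $r$ is not a multiple of $s$. Hence $s$ is not extreme, and Lemma 1 applies.

(b) Suppose that a nonzero $a\in\mathcal N$ is orthogonal to all coherent null multipliers. Let $W=\operatorname{span}\{b_e:e\in E\}$. Every element of $\mathcal N\cap W^\perp$ is coherent, so $a\in W$. Lemma 1 and Proposition 1 then give a coherent $u$ with $a^Tu=1$, a contradiction. So the coherent null multipliers span $\mathcal N$. Since every real multiple of a coherent multiplier is coherent, (b) follows.

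(c) A convex cone is closed under addition. Hence, by (b), equality (3) implies (A4). It always implies (A0), and the converse is (a). Q.E.D.

Once $\beta_{\rm GH}$ is known, (A4) can be checked by Gaussian elimination: in each pair, one of $b_e,b_f$ must be a nonnegative multiple of the other. Without the convexity in (c), neither (a) nor (b) can be reversed.

**Example 2.** Let $G_1=G_2=z_1$ and $H_1=H_2=z_2$, with $z^*=0$. Then (3) holds, but the null multiplier $\lambda=(1,-1)$, $\mu=(-1,1)$ is not coherent.

Next let $z\in\Re$, $G=H=z$ and $g=-z$, with $z^*=0$. The space $\mathcal N=\{\lambda+\mu+\eta=0\}$ is spanned by the coherent vectors $(1,0,-1)$ and $(0,1,-1)$. Yet $\mathcal L_c=\{0\}$ and $\mathcal L=\Re_+$, so (4) fails.

### Primal-dual form of the result

Written out, strong stationarity is the solvability of

$$\begin{gathered}\nabla\theta=\sum_{j\in\alpha\cup\beta}\lambda_j\nabla G_j+\sum_{j\in\beta\cup\gamma}\mu_j\nabla H_j-\sum_{k\in\mathcal I}\eta_k\nabla g_k-\sum_k\delta_k\nabla h_k,\\ \lambda_\beta\ge0,\qquad\mu_\beta\ge0,\qquad\eta\ge0.\end{gathered}\tag{9}$$

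**Theorem 2** *(a) Under (A0) and (A4), the point $z^*$ is B-stationary if and only if (9) is solvable.*

*(b) If some null multiplier is not a sum of coherent ones, then there is a continuously differentiable objective for which $z^*$ solves (1) and (9) has no solution.*

**Proof.** Part (a) follows from Theorem 1(a) and Farkas' lemma. In part (b), Theorem 1(b) gives $v\in\mathcal T^*\setminus\mathcal L^*$. By [17, Theorem 6.11], every $v\in\mathcal T^*$ is the gradient at $z^*$ of a continuously differentiable function that attains its minimum over the feasible region at $z^*$. Q.E.D.

Part (a) contains [15, Theorem 3].

### Regular lower-level problems

We turn to question (III). Let the upper-level constraints be $g(x)\le0$ and $h^0(x)=0$, where $x$ is the upper-level variable. Writing $J$ for Jacobians, put

$$X_0=\{dx:Jg_{\mathcal I}\,dx=0,\ Jh^0\,dx=0\}.$$

We consider two kinds of lower level.

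**(N)** Here $z=(x,y)$, and the lower level is $0\le y\perp f(x,y)\ge0$, with $G=y$ and $H=f$. Let $A=J_yf$. We assume that $A_{\gamma\gamma}$ is nonsingular and that

$$\hat A=A_{\beta\beta}-A_{\beta\gamma}A_{\gamma\gamma}^{-1}A_{\gamma\beta}$$

is a P-matrix. This is Robinson's strong regularity [16]. The *rank condition* is

$$\{Jf_{\beta\cup\gamma}\,(dx,dy):dx\in X_0,\ dy_{\alpha\cup\beta}=0\}=\Re^{\beta\cup\gamma}.\tag{10}$$

**(V)** Here $z=(x,y,\nu)$ with $y\in\Re^n$, and the lower level is the KKT system of a variational inequality:

$$\Phi(z)\equiv f(x,y)-\sum_j\nu_j\nabla_yc_j(x,y)=0,\qquad0\le\nu\perp c(x,y)\ge0.$$

The function $f$ is once, and $c$ twice, continuously differentiable. We take $G=\nu$, $H=c$ and $h=(h^0,\Phi)$. Put $Q=J_y\Phi$ and $a_j=\nabla_yc_j$. We assume:

- (V1) $w^TQw>0$ for every $w\ne0$ with $a_j^Tw=0$ for all $j\in\gamma$;
- (V2) $\nu^*$ has maximal support among the lower-level multipliers at $(x^*,y^*)$.

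The active gradients $a_j$ may be linearly dependent. The *rank condition* is

$$\{J_x\Phi\,dx+Q\,dy:dx\in X_0,\ Jc_{\beta\cup\gamma}\,(dx,dy)=0\}+\operatorname{span}\{a_j:j\in\gamma\}=\Re^n.\tag{11}$$

The sufficiency of such surjectivity conditions is known [10, 15, 20]. The new part of the next theorem is their necessity.

**Theorem 3** *In setting (N) or (V), equality (4), the rank condition, (A2), (A3) and (A4) are all equivalent. Consequently, (3) holds if and only if (A0) and the rank condition hold.*

*If $g$ and $h^0$ are affine, and in setting (V) $c$ is also affine, then (3) is equivalent to the rank condition alone.*

**Proof.** In setting (N), the $y_\gamma$- and $y_\beta$-components of (5) give

$$\mu_\gamma=-A_{\gamma\gamma}^{-T}A_{\beta\gamma}^T\mu_\beta,\qquad\lambda_\beta=-\hat A^T\mu_\beta.$$

Since $\hat A^T$ is a P-matrix, every nonzero $\mu_\beta$ has an index $j$ with $\mu_j(\hat A^T\mu_\beta)_j>0$ [5, Theorem 3.3.4]. Thus $\lambda_j\mu_j\ge0$ for all $j\in\beta$ if and only if $\mu=0$, and in that case $\lambda=0$. The Farkas criterion for singular inequalities now shows that $\beta_{\rm GH}=\beta$.

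The coherent null multipliers therefore form the subspace $\{\mu=0\}$ of $\mathcal N$. Moreover, a vector $\mu$ occurs in a null multiplier exactly when it is orthogonal to the left side of (10).

In setting (V), let $w$ be the part of $\delta$ belonging to $\Phi$. The $\nu$- and $y$-components of (5) read

$$a_j^Tw=0\ \ (j\in\gamma),\qquad\lambda_j=-a_j^Tw\ \ (j\in\alpha\cup\beta),\qquad\sum_{j\in\beta\cup\gamma}\mu_ja_j=Q^Tw.$$

Hence $\sum_{j\in\beta}\lambda_j\mu_j=-w^TQw$. By (V1), $\lambda_j\mu_j\ge0$ for all $j\in\beta$ if and only if $w=0$, and in that case $\lambda=0$.

If a null multiplier has $\lambda_\beta,\mu_\beta\ge0$, it follows that $\lambda=0$ and $\sum_j\mu_ja_j=0$. With $\mu_\alpha=0$, the vector $\nu^*+\varepsilon\mu$ is then a lower-level multiplier for small $\varepsilon>0$, so (V2) gives $\mu_\beta=0$. Again $\beta_{\rm GH}=\beta$, and the coherent null multipliers form the subspace $\{w=0\}$ of $\mathcal N$. A vector $w$ occurs in a null multiplier exactly when it is orthogonal to the left side of (11).

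In both settings, Theorem 1(b) now shows that (4) implies the rank condition. The rank condition gives $\lambda=0$ throughout $\mathcal N$, and hence (A2). The implications (A2) $\Rightarrow$ (A3) $\Rightarrow$ (A4) $\Rightarrow$ (4) complete the cycle.

For the last assertion, assume the rank condition and let $dz\in\mathcal L_c$. In setting (N), the implicit function theorem gives $\rho(t)=o(t)$ in the subspace $\{dx\in X_0,\ dy_{\alpha\cup\beta}=0\}$ such that

$$f_{\beta\cup\gamma}(z^*+t\,dz+\rho(t))=t\,Jf_{\beta\cup\gamma}\,dz.$$

In setting (V), it gives $\rho(t)=o(t)$ in the subspace $\{dx\in X_0,\ Jc_{\beta\cup\gamma}(dx,dy)=0,\ d\nu_{\alpha\cup\beta}=0\}$ such that $\Phi(z^*+t\,dz+\rho(t))=0$.

In each case the remaining active constraints are affine and unaffected by $\rho(t)$. The corrected points are therefore feasible for small $t>0$. Thus $\mathcal T=\mathcal L_c$, and (A0) holds. Q.E.D.

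For instance, (10) requires $\dim X_0\ge|\beta|$. In setting (N), a point with more degenerate indices than free upper-level directions is therefore a minimizer, for some smooth objective, at which strong stationarity fails.

### Objectives independent of the lower-level multiplier

In a bilevel program the objective does not depend on $\nu$, whereas the objective furnished by Theorem 2(b) might. We show that the rank condition remains necessary for this smaller class of objectives, provided that

$$J_xc_{\beta\cup\gamma}=(J_yc_{\beta\cup\gamma})\Lambda\quad\text{for some matrix }\Lambda.\tag{12}$$

Condition (12) holds if $c$ does not depend on $x$, or if the active gradients $a_j$ are linearly independent. Eliminating $\nu$ leads to complementarity over a general polyhedral cone, which needs a separate argument.

**Lemma 3** *Let $C$ be a pointed polyhedral cone with nonempty interior in a Euclidean space $Y$. Let $V\subseteq Y\times Y$ be a subspace such that $\sigma^T\tau<0$ for every nonzero $(\sigma,\tau)\in V^\perp$. If every extreme vector $(p,q)$ of $L=V\cap(C\times C^*)$ satisfies $p^Tq=0$, then $V=Y\times Y$.*

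**Proof.** We use induction on $\dim Y$; dimension zero is trivial. Suppose that $V^\perp\ne\{0\}$.

*Step 1.* Let $(p,q)$ be an extreme vector of $L$, and let $P$ and $P'$ be the smallest faces of $C$ and $C^*$ containing $p$ and $q$. We claim that

$$L\cap\big((p',q')+P\times P'\big)\ne\emptyset\qquad\forall(p',q')\in C\times C^*.\tag{13}$$

The faces $P$ and $P'$ are orthogonal. Let $\pi$ be the orthogonal projection onto $Y_1=P^\perp\cap P'^\perp$, applied componentwise to pairs. The cones

$$C_1=(C+\operatorname{span}P)\cap Y_1=\pi(C\cap P'^\perp),\qquad C_1^*=(C^*+\operatorname{span}P')\cap Y_1=\pi(C^*\cap P^\perp)$$

are pointed and dual to each other in $Y_1$. Put $V_1=\pi(V\cap(P'^\perp\times P^\perp))$. Its orthogonal complement in $Y_1\times Y_1$ is $\pi(V^\perp\cap(P^\perp\times P'^\perp))$. On both product subspaces, $\pi$ preserves the inner product of the two components. So $V_1$ inherits the sign hypothesis.

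The cone $V_1\cap(C_1\times C_1^*)$ is the image under $\pi$ of the face $L\cap(P'^\perp\times P^\perp)$ of $L$. Indeed, a preimage in $V\cap(P'^\perp\times P^\perp)$ enters $C\times C^*$ when a large multiple of $(p,q)$ is added. Hence this cone is generated by orthogonal pairs.

By induction, $V_1=Y_1\times Y_1$. Every $(\sigma,\tau)\in V^\perp\cap(P^\perp\times P'^\perp)$ therefore has $\sigma^T\tau=0$, and so is zero. Thus $V+\operatorname{span}(P\times P')=Y\times Y$. Adding a large multiple of $(p,q)$ to a point of $V$ in $(p',q')+\operatorname{span}(P\times P')$ proves (13).

*Step 2.* Choose a maximal face $F$ of $C$ with $V\cap(F\times\{0\})=\{0\}$. For each face $F_i\supset F$ of dimension $\dim F+1$, there is an extreme vector $(p^i,0)$ of $L$ with $p^i\in F_i\setminus F$. These faces correspond to the extreme rays of $C$ modulo $\operatorname{span}F$, so

$$C\subseteq\operatorname{span}F+\operatorname{cone}\{p^i\}.\tag{14}$$

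We need two facts.

(i) *For each $q\in C^*\cap F^\perp$ there is $p\in F$ with $(p,q)\in V$.*

It suffices to treat extreme vectors $q$ of $C^*$. By (14), $q^Tp^i>0$ for some $i$, and then $F_i\cap q^\perp=F$. Applying (13) at $(p^i,0)$ gives a point of $L$ in $F_i\times\{q\}$. One of its extreme summands is a positive multiple of some $(p,q)$ with $p\in F_i$. Since $p^Tq=0$, we have $p\in F$.

(ii) *If $F'$ is a face of $C^*$ with $F'\cap F^\perp=\{0\}$, then $V\cap(F\times F')=\{0\}$.*

Otherwise choose an extreme vector $(p,q)$ of $L$ in $F\times F'$ whose face $P'$ has least dimension. Then $q\ne0$, so $q^Tp'>0$ for some $p'\in F$. Apply (13) to $(p',0)$ and decompose the resulting point into extreme vectors. One of them, $(p'',q'')\in F\times P'$, has $q^Tp''>0$. As $q''$ is orthogonal to $p''$, it lies in a proper face of $P'$. This contradicts minimality.

*Step 3.* Let $U=\{(\sigma,\tau)\in V^\perp:\sigma\in F^*\}$. For every element of $V^\perp$ we have $\sigma^Tp^i=0$ for all $i$. If also $\sigma\perp F$, then $\sigma=0$ by (14), and $\tau=0$ by the sign hypothesis. So $U$ is pointed.

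Take $(\sigma,\tau)\in U$. Since $F^*=C^*+F^\perp$, we can write $\sigma=q^1-q^2$ with $q^1\in C^*$ and $q^2\in F^\perp$. Choose this representation so that the smallest face $F'$ of $C^*$ containing $q^1$ has least dimension. Then $F'\cap F^\perp=\{0\}$; otherwise we could subtract a vector of this intersection from both $q^1$ and $q^2$ and reach a smaller face. Also $(q^2)^Tp^i=(q^1)^Tp^i\ge0$, so $q^2\in C^*$ by (14).

By (ii) and separation, there is a nonzero $(\sigma',\tau')\in V^\perp$ that is nonnegative on $F\times F'$. It belongs to $U$ and satisfies $(q^1)^T\tau'\ge0$. By (i), $(q^2)^T\tau'\le0$. Hence

$$\text{for each }(\sigma,\tau)\in U\text{ there is a nonzero }(\sigma',\tau')\in U\text{ with }\sigma^T\tau'\ge0.\tag{15}$$

In particular $U\ne\{0\}$, so $U$ has a compact convex base $\Delta$. The minimax theorem and the sign hypothesis give

$$\min_{(\sigma,\tau)\in\Delta}\ \max_{(\sigma',\tau')\in\Delta}\sigma^T\tau'=\max_{(\sigma',\tau')\in\Delta}\ \min_{(\sigma,\tau)\in\Delta}\sigma^T\tau'\le\max_{(\sigma',\tau')\in\Delta}(\sigma')^T\tau'<0.$$

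This contradicts (15). Q.E.D.

**Theorem 4** *In setting (V), suppose that (12) holds and (11) fails. Then there is a linear objective, depending only on $(x,y)$, for which $z^*$ is B-stationary but not strongly stationary.*

**Proof.** Put $R=J_x\Phi-Q\Lambda$, $p=dy+\Lambda\,dx$ and $q=R\,dx+Qp$. Let

$$D=\{p:a_j^Tp=0\ (j\in\gamma),\ a_j^Tp\ge0\ (j\in\beta)\}.$$

The projection of $\mathcal L$ onto the $(dx,dy)$-space is described by the linearized upper-level constraints together with $p\in D$ and $q\in D^*$. The projection of $\mathcal L_c$ is obtained by adding $p^Tq=0$.

Let $D_0$ be the lineality space of $D$, and let $D_1=\operatorname{span}D$. By (V2) and Farkas' lemma, $D_1=\{p:a_j^Tp=0\ (j\in\gamma)\}$. Let $\pi$ be the orthogonal projection onto $Y=D_1\cap D_0^\perp$, and define

$$C=D\cap Y,\qquad V=\{(\pi p,\pi q):dx\in X_0,\ p\in D_1,\ q=R\,dx+Qp\in D_0^\perp\}.$$

The cone $C$ is pointed and has nonempty interior in $Y$. For $p\in D_1$ and $q\in D_0^\perp$, we have $(\pi p)^T\pi q=p^Tq$. Also $(p,q)\in D\times D^*$ if and only if $(\pi p,\pi q)\in C\times C^*$, with the dual taken in $Y$.

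A pair $(\sigma,\tau)\in Y\times Y$ lies in $V^\perp$ exactly when some $w\in\tau+D_0$ satisfies

$$\sigma^Tp+w^T(R\,dx+Qp)=0\qquad\forall(dx,p)\in X_0\times D_1.\tag{16}$$

Taking $(dx,p)=(0,w)$ gives $\sigma^T\tau=-w^TQw$. Moreover, $w=0$ forces $\sigma=\tau=0$. By (V1), the sign hypothesis of Lemma 3 holds.

Since (11) fails, there is a nonzero $w\in D_1$ orthogonal to $RX_0+QD_0$. The pair $(-\pi Q^Tw,\pi w)$ satisfies (16) with this $w$, and it is nonzero because $w^TQw>0$. Hence $V\ne Y\times Y$.

By Lemma 3, the cone $V\cap(C\times C^*)$ has an extreme vector whose components have a positive inner product. Let $(dx,dy)$, with $dx\in X_0$, give rise to this vector. It lies in the projection of $\mathcal L$.

Suppose it were a sum of vectors in the projection of $\mathcal L_c$. Each summand would have its $x$-component in $X_0$, and so would give an orthogonal pair in $V\cap(C\times C^*)$. The extreme vector would be the sum of these pairs, which is impossible. Separation therefore gives $v=(v_x,v_y,0)\in\mathcal L_c^*\setminus\mathcal L^*$. Since $\mathcal L_c^*\subseteq\mathcal T^*$, the objective $\theta(z)=v^Tz$ has the required properties. Q.E.D.

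Finally, we show that positive definiteness in (V1) cannot be weakened to semidefiniteness in a result like Theorem 3, unless P = NP. The argument adapts the known hardness of finding extreme rays with prescribed positive entries; see [1].

**Proposition 2** *If (V1) is replaced by $Q=0$ in setting (V), then deciding (3) is coNP-hard. This holds even for affine constraints with integer data, $n=1$, $M=2$, and a unique lower-level multiplier.*

**Proof.** It is NP-complete to decide whether a directed graph has a simple directed cycle through two given arcs [8]. Label these arcs 1 and 2, and constrain $x$ to be a nonnegative circulation on the graph. As lower level, take the KKT system of $\min_y\{x_2y:y\ge0,\ y+x_1\ge0\}$:

$$\nu_1+\nu_2=x_2,\qquad0\le\nu_1\perp y\ge0,\qquad0\le\nu_2\perp y+x_1\ge0.$$

At $z^*=0$ the lower-level multiplier is unique, $Q=0$, and (A0) holds.

The cone $\mathcal L$ is pointed. Its extreme rays are generated by $(0,1,0)$ and by the vectors $(\chi,0,(\chi_2,0))$ and $(\chi,0,(0,\chi_2))$, where $\chi$ is the incidence vector of a simple directed cycle. Such a vector violates complementarity exactly when it is of the last type and $\chi_1=\chi_2=1$. By Lemma 1, equality (3) holds if and only if no simple directed cycle contains both arcs. Q.E.D.
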